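\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathcal{R}_\eta}
\newcommand{\Pe}{\mathcal{P}_\eta^\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{Sharp RIP Conditions for Sparse Recovery via $\ell_1^2-\eta\ell_2^2$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weighted difference of squared norms (WDSN) $\ell_1^2-\eta\ell_2^2$, $0\le\eta\le1$, is a nonconvex penalty for sparse recovery. Its known stability guarantee, due to Yu and Huang, requires a restricted isometry constant $\delta_{2k}$ below a bound that is at most $\sqrt2-1$ and decreases with $\eta$. We prove stable recovery of general signals from noisy measurements under the condition
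\[
\frac{1+\delta_{2k}}{1-\delta_{2k}}<\Bigl(\sqrt2+\sqrt{k/(k-\eta)}\Bigr)^2 .
\]
This bound increases with $\eta$ and, for every $\eta>0$, passes the sharp $\ell_1$ threshold $\delta_{2k}<1/\sqrt2$. Next, we give a second explicit condition, always implied by $\delta_{2k}<1/2$, under which every stationary point is a stable reconstruction. Both bounds on $\delta_{2k}$ are within $1/(45k^2)$ of the best possible for every $k\ge2$. Finally, for all $k$ larger than an absolute constant, all orders $s\ge2k$ and all $\eta$, we determine both thresholds on $\delta_s$ exactly.
\end{abstract}

\begin{keyword}
compressed sensing \sep $\ell_1^2-\eta\ell_2^2$ minimization \sep restricted isometry property \sep sharp threshold \sep stationary points
\end{keyword}
\end{frontmatter}

\section{Introduction}

In compressed sensing, a signal $x^*\in\mathbb R^n$ is to be reconstructed from
\[
b=Ax^*+e,\qquad \|e\|_2\le\varepsilon,
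\]
where $A\in\mathbb R^{m\times n}$ has fewer rows than columns. A reconstruction is called stable if its error is controlled by $\varepsilon$ and by $\sigma_k(x^*)_1:=\min_{\|z\|_0\le k}\|x^*-z\|_1$. Such guarantees are commonly stated through the restricted isometry property (RIP). The constant $\delta_s$ of $A$ is the least $\delta\ge0$ such that $(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$ for all $s$-sparse $z$.

For $\ell_1$ minimization, Cand\`es \cite{C} proved stability when $\delta_{2k}<\sqrt2-1$. Davies and Gribonval \cite{DG} found failures with $\delta_{2k}$ arbitrarily close to $1/\sqrt2$. Cai and Zhang \cite{CZ} then showed that $\delta_s<\sqrt{1-k/s}$ suffices, and that this is sharp for $s\ge4k/3$ as $k\to\infty$. Recently, R.~Y.~Zhang \cite{Z} obtained the same threshold, with the optimal error rate, for the LASSO.

Nonconvex penalties are designed to do better. RIP guarantees for $\ell_1-\ell_2$ were given by Yin et al.\ \cite{YLHX} and refined by Ge, Chen, and Ng \cite{GCN}. Li and Ding \cite{LD} proposed the WDSN functional
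\[
\R(x):=\|x\|_1^2-\eta\|x\|_2^2,\qquad 0\le\eta\le1,
\]
and Yu and Huang \cite{YH} analyzed the model
\[
\Pe:\qquad \min_{x\in\mathbb R^n}\R(x)\quad\text{s.t.}\quad\|Ax-b\|_2\le\varepsilon .
\]
Their main theorem states that its global minimizers are stable reconstructions if
\begin{equation}\label{eq:YH}
\delta_{2k}<\frac{1-\eta/\sqrt k}{1+\sqrt2+(\sqrt2-1)\eta/\sqrt k}.
\end{equation}
More is available for exactly sparse signals without noise. Tran and Webster \cite[Theorem 3.1]{TW} showed that the $\ell_1$ null space property suffices for a class of symmetric concave penalties, which contains $\sqrt{\R}$. Together with \cite{CZ}, this gives exact recovery when $\delta_{2k}<1/\sqrt2$.

These results leave two questions open. The first is whether WDSN minimization tolerates a larger RIP constant than $\ell_1$ minimization, and by how much. The second concerns stationary points, which are what the ADMM scheme of \cite{YH} is proved to find. Guarantees at such points are known for other nonconvex models, see for instance \cite{LW,MZ}, but to our knowledge not for WDSN.

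To state our answers, fix integers $1\le k<s\le n$, put $r:=s-k$, and write
\[
\kappa(A):=\frac{1+\delta_s}{1-\delta_s}\qquad(\kappa(A):=\infty\text{ if }\delta_s\ge1).
\]
The two relevant levels are
\begin{equation}\label{eq:levels}
\kappa_1:=\frac{(\sqrt r+\sqrt{s-2\eta})^2}{k-\eta},\qquad
\kappa_2:=\frac{k+2(r-\eta)+2\sqrt{kr+(r-\eta)^2}}{k}.
\end{equation}

This paper makes three contributions. First, we prove that global minimizers are stable reconstructions if $\kappa(A)<\kappa_1$, and that all stationary points are if $\kappa(A)<\kappa_2$ (Theorem~\ref{thm:main}). For $s=2k$ both conditions are weaker than \eqref{eq:YH}, and for $\eta>0$ the first is weaker than the sharp $\ell_1$ condition. Second, we construct counterexamples that match these levels up to the rounding of one parameter to an integer (Theorem~\ref{thm:proj}). Third, for large $k$ and all $s\ge2k$, we account for this rounding and obtain the exact thresholds (Theorem~\ref{thm:exact}).

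Our argument builds on the idea of Cai and Zhang \cite{CZ} of writing the tail of a null vector as an average of sparse vectors. The difficulty is that the WDSN cone constraint involves both the $\ell_1$ and the $\ell_2$ norm of the tail. We control the latter by taking a negatively correlated average, obtained by pivotal sampling \cite{DT,S}.

Section~\ref{sec:cone} derives the cone constraints, and Section~\ref{sec:null} analyzes null vectors in these cones. Section~\ref{sec:stable} proves stable recovery. Sections~\ref{sec:sharp} and~\ref{sec:exact} treat sharpness and the exact thresholds, and Section~\ref{sec:concl} concludes.

\section{Cone Constraints for the Recovery Error}\label{sec:cone}

We treat global minimizers and stationary points in parallel, using an index $j\in\{1,2\}$.

\begin{definition}
A \emph{solution of type $1$} of $\Pe$ is a global minimizer. A \emph{solution of type $2$}, or stationary point, is a feasible $\hat x$ whose one-sided directional derivatives satisfy $\R'(\hat x;x-\hat x)\ge0$ for every feasible $x$.
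\end{definition}

Since the feasible set is convex, every local minimizer is of type $2$. Put $c_1:=k-\eta$ and $c_2:=k$. We assume $c_j>0$ throughout. This excludes only $j=k=\eta=1$, where \eqref{eq:YH} is void and our results for $j=2$ still apply.

\begin{definition}[WDSN cones]
Let $\phi_j(0):=0$ and
\[
\phi_j(v):=\|v\|_1\Bigl(1-\eta\frac{\|v\|_2^2}{\|v\|_1^2}\Bigr)^{j/2}\qquad(v\ne0).
\]
The cone $\mathcal C_j$ consists of all $h$ such that $\phi_j(h_{S^c})^2\le c_j\|h_S\|_2^2$ for some $S$ with $|S|\le k$.
\end{definition}

Both functions are homogeneous, symmetric, and nondecreasing in each $|v_i|$. For $j=1$, monotonicity follows from $\phi_1(v)^2=\R(v)=(1-\eta)\|v\|_2^2+2\sum_{i<l}|v_iv_l|$. For $j=2$, the derivative with respect to $|v_i|$ is
\[
1-2\eta|v_i|/\|v\|_1+\eta\|v\|_2^2/\|v\|_1^2\in[1-\eta,1+\eta],
\]
so $\phi_2$ is also $2$-Lipschitz in the $\ell_1$ norm. Moreover,
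\begin{equation}\label{eq:phi}
\|v\|_1-\eta\|v\|_\infty\le\phi_2(v)\le\phi_1(v)\le\|v\|_1 .
\end{equation}

\begin{lemma}\label{lem:cone}
Let $\hat x$ be a solution of type $j$. Set $h:=\hat x-x^*$ and $\sigma:=\sigma_k(x^*)_1$, and let $S$ index $k$ largest entries of $h$ in magnitude. Then
\begin{equation}\label{eq:cone}
\phi_j(h_{S^c})^2\le c_j\|h_S\|_2^2+(j+1)\sigma\|h\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
By symmetry and monotonicity of $\phi_j$, it is enough to prove \eqref{eq:cone} for some set of size $k$. We therefore let $S$ index $k$ largest entries of $x^*$ instead. Put $T:=S^c$, $a:=\|h_S\|_1$, $d:=\|h_T\|_1$ and $\zeta:=\|\hat x_T\|_1$. Note that $\|x^*_T\|_1=\sigma$ and that $x^*$ is feasible.

Let $j=1$. If $d\le2\sigma$, then $\R(h_T)\le d^2\le2\sigma\|h\|_1$. If $\zeta\le a'+\sigma$, where $a':=a-\eta|h_i|$ for some $i\in S$, then $d\le a'+2\sigma$, and the Cauchy--Schwarz inequality gives
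\[
d^2\le a'^2+2\sigma(d+a')\le\bigl(k-1+(1-\eta)^2\bigr)\|h_S\|_2^2+2\sigma\|h\|_1 .
\]
In both cases \eqref{eq:cone} holds, so assume that neither occurs.

Let $u:=(|x^*_S|-|h_S|)_+$. By monotonicity and optimality,
\[
\R(u+\hat x_T)\le\R(\hat x)\le\R(x^*)\le\R(u+|h_S|+x^*_T).
\]
Expanding the two outer terms and cancelling $\R(u)$, we obtain
\begin{equation}\label{eq:expand}
\R(\hat x_T)-\R(x_T^*)-\R(h_S)-2a\sigma\le2\sum_{i\in S}u_i\bigl(a-\eta|h_i|+\sigma-\zeta\bigr)\le0 .
\end{equation}
Let $\sigma_+$ be the sum of $|x_i^*|$ over those $i\in T$ with $x_i^*h_i>0$. Then $\zeta\ge d-\sigma+2\sigma_+$, and $d>2\sigma$ gives $\zeta^2\ge(d-\sigma)^2+2d\sigma_+$. Also $\|\hat x_T\|_2^2-\|x_T^*\|_2^2\le\|h_T\|_2^2+2d\sigma_+$. Hence
\[
\R(\hat x_T)-\R(x_T^*)\ge\R(h_T)-2d\sigma .
\]
Together with \eqref{eq:expand} and $\R(h_S)\le(k-\eta)\|h_S\|_2^2$, this proves \eqref{eq:cone}.

Let $j=2$. If $\hat x\ne0$, put $w_i:=1-\eta|\hat x_i|/\|\hat x\|_1\in[0,1]$. The directional derivative of $\R$ at $\hat x$ is $2\|\hat x\|_1$ times that of the convex function $x\mapsto\sum_iw_i|x_i|$. Stationarity thus gives $\sum_iw_i|\hat x_i|\le\sum_iw_i|x_i^*|$, so
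\[
\phi_2(\hat x_T)\le\sum_{i\in T}w_i|\hat x_i|\le a+\sigma .
\]
The bound $\phi_2(\hat x_T)\le a+\sigma$ also holds if $\hat x=0$. The Lipschitz property yields $\phi_2(h_T)\le a+3\sigma$. Therefore $\phi_2(h_T)^2-a^2\le3\sigma\|h\|_1$, and $a^2\le k\|h_S\|_2^2$ completes the proof.
\end{proof}

\section{Null Space Analysis under a $\delta_s$-RIP Condition}\label{sec:null}

We now show that the null space of $A$ meets $\mathcal C_j$ only at the origin when $\kappa(A)<\kappa_j$. For $\beta>0$ and $y>r$, define
\[
K(\beta,y):=\frac{y}{y-r}+\frac{y^2}{\beta(y-r)},\qquad B(y):=c_j\Bigl(1-\frac\eta y\Bigr)^{-j}.
\]
The function $K$ is decreasing in $\beta$, and $B$ is nonincreasing. The value $K(B(y),y)$ equals $\frac{y(y+k-2\eta)}{(k-\eta)(y-r)}$ for $j=1$ and $\frac{ky+(y-\eta)^2}{k(y-r)}$ for $j=2$. Completing the square in $y-r$ gives
\begin{equation}\label{eq:square}
K(B(y),y)=\kappa_j+\frac{(y-y_j)^2}{c_j(y-r)},
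\end{equation}
where $y_1:=r+\sqrt{r(s-2\eta)}$ and $y_2:=r+\sqrt{kr+(r-\eta)^2}$.

\begin{definition}
Let $\pi\in[0,1]^n$ have a positive integer sum $r'$. A \emph{sample} for $\pi$ is a random set $I$ of size $r'$ such that $\mathbb P(i\in I)=\pi_i$ for all $i$ and $\mathbb P(i,l\in I)\le\pi_i\pi_l$ for all $i\ne l$.
\end{definition}

The next lemma is standard \cite{DT,S}; we include its short proof.

\begin{lemma}\label{lem:sample}
Samples exist. For every sample, the covariance matrix of $\one_I$ is a nonnegative combination of the matrices $(e_i-e_l)(e_i-e_l)^\top$.
\end{lemma}

\begin{proof}
Start from $\pi$. While two coordinates $i,l$ are fractional, make a mean-zero move along $e_i-e_l$ to one of the two endpoints in $[0,1]^n$. This martingale ends at some $\one_I$ within $n$ steps. Its increments are uncorrelated, so the off-diagonal covariances of $\one_I$ are nonpositive. For any sample, the covariance matrix has zero row sums and nonpositive off-diagonal entries, which gives the second assertion.
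\end{proof}

Suppose that $\kappa:=\kappa(A)<\infty$, and set
\[
N:=\Id-\frac{A^\top A}{1+\delta_s},\qquad\mu:=1-\frac1\kappa .
\]
Every principal submatrix of $N$ of size at most $s$ has its eigenvalues in $[0,\mu]$, and $Nh=h$ whenever $Ah=0$.

\begin{lemma}\label{lem:id}
Let $A(g+\alpha\pi)=0$, where $\|g\|_2=1$, $\alpha>0$, and $\pi\in[0,1]^n$ has a positive integer sum $r'$. Assume that $g$ and $\pi$ have disjoint supports and that $\|g\|_0+r'\le s$. For a sample $I$, put $u:=\alpha\one_I$ and
\begin{gather*}
Q:=r'\alpha^2,\qquad p:=\alpha^2\|\pi\|_2^2+\E\,(u-\alpha\pi)^\top N(u-\alpha\pi),\qquad\xi:=Q/p,\\
Z^+:=(u+\xi g)^\top(\mu\Id-N)(u+\xi g),\qquad Z^-:=(u-pg)^\top N(u-pg).
\end{gather*}
Then $p\ge\alpha^2\|\pi\|_2^2$, $\xi>1$, $Z^\pm\ge0$, and
\begin{equation}\label{eq:id}
\E Z^++\frac{(\xi-1)^2}{(1+p)^2}\,\E Z^-=(\xi^2+Q)\Bigl(\frac1{K(rQ,r\xi)}-\frac1\kappa\Bigr).
\end{equation}
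In particular, $\kappa\ge K(rQ,r\xi)$.
\end{lemma}

\begin{proof}
The bound on $p$ follows from Lemma~\ref{lem:sample} because $s\ge2$. Both test vectors are $s$-sparse, so $Z^\pm\ge0$. Let $\nu:=g^\top Ng$. Since $N$ fixes $g+\alpha\pi$, for every real $t$ we have
\begin{align*}
\E\,(u+tg)^\top N(u+tg)&=\nu(t-1)^2+2(t-1)+1+p\\
&=\Bigl(\nu-\frac1{1+p}\Bigr)(t-1)^2+\frac{(t+p)^2}{1+p}.
\end{align*}
Take $t=\xi$ and $t=-p$, and use $(\xi+p)^2=(\xi^2+Q)(1+p/\xi)$. The left-hand side of \eqref{eq:id} becomes
\[
\mu(\xi^2+Q)-\frac{(\xi+p)^2}{1+p}=(\xi^2+Q)\Bigl(\frac{p(\xi-1)}{\xi(1+p)}-\frac1\kappa\Bigr).
\]
It is nonnegative, so $\xi>1$. The first fraction in parentheses equals $1/K(rQ,r\xi)$.
\end{proof}

\begin{definition}
A number $\bar\kappa>1$ is \emph{safe} for $\mathcal C_j$ if no matrix $A$, of any size, with $\kappa(A)<\bar\kappa$ has a nonzero null vector in $\mathcal C_j$.
\end{definition}

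\begin{theorem}\label{thm:null}
The level $\kappa_j$ in \eqref{eq:levels} is safe for $\mathcal C_j$.
\end{theorem}

\begin{proof}
Let $\kappa=\kappa(A)<\infty$, and let $0\ne h\in\mathcal C_j$ be a null vector, with associated set $S$. After changing signs of columns, we may assume $h\ge0$. Since $h$ is not $s$-sparse, $v:=h_{S^c}$ has more than $r$ nonzero entries. Hence $\phi_j(v)>0$, and we may normalize $\|h_S\|_2=1$.

By continuity there is $\alpha>0$ with $\sum_i\min(1,v_i/\alpha)=r$. Put
\[
L:=\{i:v_i>\alpha\},\qquad r':=r-|L|\ge1,\qquad t:=r'/r,\qquad H:=1+\|v_L\|_2^2 .
\]
Apply Lemma~\ref{lem:id} to $h/\sqrt H$ with $g=h_{S\cup L}/\sqrt H$ and $\pi=v_{L^c}/\alpha$. Then $Q=r'\alpha^2/H$. With $y:=r\xi>r$, we obtain $\kappa\ge K(rQ,y)$ and $\|v_{L^c}\|_2^2\le pH=rr'\alpha^2/y$.

The truncated vector $\tilde v:=\min(v,\alpha)$ therefore satisfies $\|\tilde v\|_1=r\alpha$ and $\|\tilde v\|_2^2/\|\tilde v\|_1^2\le t/y+(1-t)/r$. By monotonicity,
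\[
c_j\ge\phi_j(\tilde v)^2\ge r^2\alpha^2\Bigl[t\Bigl(1-\frac\eta y\Bigr)+(1-t)\Bigl(1-\frac\eta r\Bigr)\Bigr]^j\ge r^2\alpha^2\,t\Bigl(1-\frac\eta y\Bigr)^j .
\]
The last step is clear if $j=1$ or $t=1$. Otherwise $r\ge2$, and the bracket is at least $\frac{1+t}2(1-\eta/y)\ge\sqrt t\,(1-\eta/y)$. Thus $rQH\le B(y)$, and \eqref{eq:square} gives
\begin{equation}\label{eq:chain}
\kappa\ge K(rQ,y)\ge K(B(y)/H,y)\ge K(B(y),y)\ge\kappa_j .
\end{equation}
This proves the theorem.
\end{proof}

\section{Stable Recovery for General Signals}\label{sec:stable}

Every safe level yields a stability estimate with constants independent of $m$ and $n$. We shall use the following observation: if $\|Az\|_2^2\in[\lambda_-,\lambda_+]\subset(0,\infty)$ for all $s$-sparse unit vectors $z$, then a scalar multiple of $A$ has $\kappa\le\lambda_+/\lambda_-$.

\begin{lemma}\label{lem:gamma}
Let $\bar\kappa$ be safe for $\mathcal C_j$, and let $\kappa(A)<\bar\kappa$. Then $\|Ah\|_2\ge\gamma\|h\|_2$ for all $h\in\mathcal C_j$, where
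\begin{equation}\label{eq:gamma}
\gamma:=\frac{\sqrt{\bar\kappa(1-\delta_s)}-\sqrt{1+\delta_s}}{\sqrt{\bar\kappa}+1}>0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $h\in\mathcal C_j$ is a unit vector with $\gamma':=\|Ah\|_2<\gamma$. The matrix $A':=A-Ahh^\top$ annihilates $h$. For $s$-sparse unit vectors $z$, we have $\sqrt{1-\delta_s}-\gamma'\le\|A'z\|_2\le\sqrt{1+\delta_s}+\gamma'$. Since $\sqrt{1+\delta_s}+\gamma=\sqrt{\bar\kappa}\,(\sqrt{1-\delta_s}-\gamma)$, a multiple of $A'$ has $\kappa<\bar\kappa$. This contradicts safety.
\end{proof}

\begin{theorem}[Stable recovery]\label{thm:main}
Let $\bar\kappa=\kappa_j$, or more generally let $\bar\kappa$ be safe for $\mathcal C_j$, and assume that
\[
\delta_s<\frac{\bar\kappa-1}{\bar\kappa+1}.
\]
Let $x^*\in\mathbb R^n$ be arbitrary, and let $b=Ax^*+e$ with $\|e\|_2\le\varepsilon$. Then every global minimizer $(j=1)$ or stationary point $(j=2)$ $\hat x$ of $\Pe$ satisfies
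\begin{equation}\label{eq:main}
\|\hat x-x^*\|_2\le\frac2\gamma\left(\varepsilon+\frac{(j+1)(k+\eta)^2}{kc_j}\cdot\frac{\sigma_k(x^*)_1}{\sqrt k}\right),
\end{equation}
where $\gamma$ is given by \eqref{eq:gamma}.
\end{theorem}

\begin{proof}
Let $h$, $S$ and $\sigma$ be as in the statement of Lemma~\ref{lem:cone}. Feasibility gives $\|Ah\|_2\le2\varepsilon$. Put
\[
\Phi:=\phi_j(h_{S^c}),\qquad\Gamma:=\sqrt{c_j}\,\|h_S\|_2,\qquad\vartheta:=\frac{k+\eta}{\sqrt{kc_j}}\ge1+\frac{\eta}{\sqrt{kc_j}} .
\]
If $\Phi\le\Gamma$, then $h\in\mathcal C_j$ and Lemma~\ref{lem:gamma} gives \eqref{eq:main}. Assume $\Phi>\Gamma$. Since $\|h_{S^c}\|_\infty\le\Gamma/\sqrt{kc_j}$, inequality \eqref{eq:phi} gives $\|h_{S^c}\|_1\le\Phi+\eta\Gamma/\sqrt{kc_j}$. Consequently,
\[
\max\{\|h_{S^c}\|_1,\,k\|h_{S^c}\|_\infty\}\le\vartheta\Phi,\qquad\|h\|_1\le\Phi+\vartheta\Gamma\le\vartheta(\Phi+\Gamma).
\]
The second bound and \eqref{eq:cone} yield $\Phi-\Gamma\le(j+1)\vartheta\sigma$.

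Set $w:=(1-\Gamma/\Phi)h_{S^c}$ and $\Lambda:=(j+1)\vartheta^2\sigma$. Then $h-w\in\mathcal C_j$, $\|w\|_1\le\Lambda$ and $\|w\|_\infty\le\Lambda/k$. The vertices of the polytope defined by these two bounds are $k$-sparse and have $\ell_2$ norm $\Lambda/\sqrt k$ (cf.\ \cite{CZ}). Hence $\|w\|_2\le\Lambda/\sqrt k$ and $\|Aw\|_2\le\sqrt{1+\delta_s}\,\Lambda/\sqrt k$. By Lemma~\ref{lem:gamma},
\[
\gamma\|h\|_2\le\|A(h-w)\|_2+\gamma\|w\|_2\le2\varepsilon+\bigl(\sqrt{1+\delta_s}+\gamma\bigr)\frac{\Lambda}{\sqrt k}.
\]
Finally, $\sqrt{1+\delta_s}+\gamma\le\sqrt{1+\delta_s}+\sqrt{1-\delta_s}\le2$.
\end{proof}

\begin{remark}\label{rem:2k}
Let $s=2k$, $t:=\eta/k$ and $\delta^{(j)}:=(\kappa_j-1)/(\kappa_j+1)$. Then
\[
\kappa_1=\bigl(\sqrt2+(1-t)^{-1/2}\bigr)^2,\qquad\kappa_2=3-2t+2\sqrt{1+(1-t)^2}\ge3 .
\]
Thus $1/2\le\delta^{(2)}<1/\sqrt2<\delta^{(1)}$ for $\eta>0$, and as $t\to0$,
\[
\delta^{(1)}=\frac1{\sqrt2}+\frac{\sqrt2-1}4\,t+O(t^2),\qquad\delta^{(2)}=\frac1{\sqrt2}-\frac{2-\sqrt2}4\,t+O(t^2).
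\]
Table~\ref{tab} compares these bounds with \eqref{eq:YH}.
\end{remark}

\begin{table}[ht]
\centering
\caption{Sufficient upper bounds on $\delta_{2k}$ for $\eta=1$. The entries written as fractions are best possible by Theorem~\ref{thm:proj}.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & $k=2$ & $k=4$ & $k=9$ & $k=50$\\
\midrule
Global minimizers, \cite{YH} & 0.108 & 0.191 & 0.261 & 0.347\\
Stationary points, $\delta^{(2)}$ & 0.618 & $2/3$ & 0.690 & 0.704\\
Global minimizers, $\delta^{(1)}$ & $7/9$ & 0.737 & $41/57$ & $239/337$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Let $z$ be a stationary point of $\frac12\|Ax-b\|_2^2+\lambda\R(x)$, $\lambda>0$, such as the limit of the ADMM scheme in \cite{YH}. Then $\langle Az-b,A(x-z)\rangle+\lambda\R'(z;x-z)\ge0$ for all $x$. The inner product is nonpositive when $\|Ax-b\|_2\le\|Az-b\|_2$. Hence $z$ is a solution of type $2$ for $\varepsilon:=\|Az-b\|_2$. If $\kappa(A)<\kappa_2$ and this residual is at least $\|e\|_2$, then \eqref{eq:main} holds for $z$, whatever the initialization.
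\end{remark}

\section{Sharpness of the RIP Conditions}\label{sec:sharp}

From now on $s\ge2k$, that is, $r\ge k$. We say that $A$ \emph{fails} for type $j$ if, for some $k$-sparse $x^*$ and $\varepsilon=0$, there is a solution of type $j$ other than $x^*$. For an integer $M>r$, take $n=k+M$, split the coordinates into sets $S$ and $T$ of sizes $k$ and $M$, and put
\begin{equation}\label{eq:gv}
g:=\frac{\one_S}{\sqrt k},\qquad v:=\frac{\sqrt{B(M)}}M\,\one_T .
\end{equation}

\begin{lemma}\label{lem:fail}
If the null space of $A$ is spanned by $g+v$, then $A$ fails for type $j$.
\end{lemma}

\begin{proof}
Take $x^*=-g$. The feasible points are $x_t=(1-t)v-tg$, $t\in\mathbb R$, and
\[
\R(x_t)=(1-t)^2\R(v)+2|t(1-t)|\sqrt{kB(M)}+t^2(k-\eta).
\]
For $j=1$ we have $\R(v)=k-\eta\le\sqrt{kB(M)}$, so $\R(x_t)\ge(|1-t|+|t|)^2\R(v)\ge\R(v)$. For $j=2$ we have $\R(v)=\sqrt{kB(M)}$, so both directional derivatives at $t=0$ are nonnegative. In either case $v$ is a solution of type $j$.
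\end{proof}

Our first counterexamples are projections, as in the $\ell_1$ constructions of \cite{DG,CZ}.

\begin{theorem}\label{thm:proj}
For every integer $M>r$ there is a matrix that fails for type $j$ and satisfies
\[
\kappa(A)\le K(B(M),M)=\kappa_j+\frac{(M-y_j)^2}{c_j(M-r)} .
\]
In particular, $\kappa_j$ is best possible whenever $y_j$ is an integer. For $s=2k$ and every $k\ge2$, failure occurs with $\delta_{2k}\le\delta^{(j)}+1/(45k^2)$.
\end{theorem}

\begin{proof}
Let $\beta:=B(M)$, and let $\Pi$ be the orthogonal projection onto $(g+v)^\perp$. Since $\sqrt{k\beta}\le kM/(M-\eta)\le M$, the entries of $v$ are at most $1/\sqrt k$. For an $s$-sparse unit vector $z$, it follows that
\[
1\ge\|\Pi z\|_2^2\ge1-\frac{1+r\beta/M^2}{1+\beta/M}=\frac1{K(\beta,M)} .
\]
By Lemma~\ref{lem:fail}, a multiple of $\Pi$ has the required properties.

If $s=2k$ and $k\ge2$, then $y_j\ge2k$, and an integer $M$ nearest to $y_j$ gives $\kappa(A)\le\kappa_j+1/(4kc_j)$. Hence $\delta_{2k}-\delta^{(j)}\le[2kc_j(\kappa_j+1)^2]^{-1}$. The last assertion follows from $c_1\ge k/2$, $\kappa_1\ge3+2\sqrt2$, $c_2=k$ and $\kappa_2\ge2+\sqrt5$.
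\end{proof}

\begin{remark}
For $j=2$, multiply the columns indexed by $T$ by $1+\epsilon$, with $\epsilon>0$ arbitrarily small. The computation in Lemma~\ref{lem:fail} then shows that $v/(1+\epsilon)$ is a strict local minimizer. Thus the threshold for local minimizers is no larger than the levels at which our examples of type $2$ fail.
\end{remark}

\section{Exact Recovery Thresholds}\label{sec:exact}

The gap in Theorem~\ref{thm:proj} arises because a tail with equal entries must have integer length. We now close it for large $k$. In this section $r\ge k$, $k$ is sufficiently large, and all implied constants are absolute. In particular, they do not depend on $n$, $s$ or $\eta$.

Set $Y(\beta):=r+\sqrt{r(r+\beta)}$ and $K_0(\beta):=(\sqrt r+\sqrt{r+\beta})^2/\beta$. Then $K_0$ is decreasing, and $K(\beta,y)=K_0(\beta)+\frac{(y-Y(\beta))^2}{\beta(y-r)}$. For real $q>r$, define
\[
\Psi(q):=\min_{r<y\le q}K(B(q),y)=K_0(B(q))+\frac{\bigl(Y(B(q))-q\bigr)_+^2}{B(q)(q-r)},
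\]
and let
\begin{equation}\label{eq:sharp}
\kappa_j^\sharp:=\min\{\Psi(M):M\in\mathbb Z,\ M>r\}.
\end{equation}
Let $M_1$ be the least integer $M>r$ with $M\ge Y(B(M))$. On $[M_1,\infty)$ the function $\Psi=K_0\circ B$ is nondecreasing, so the minimum in \eqref{eq:sharp} is attained at some $M\le M_1$. Put $\xi_0:=1+\sqrt{s/r}\in[2,1+\sqrt2]$, so that $k/r=\xi_0(\xi_0-2)$.

\begin{lemma}\label{lem:Psi}
The numbers $y_j$, $M_1$ and $Y(B(q))$, $q>r$, all equal $r\xi_0+O(1)$. Moreover, $\kappa_j\asymp r/k$ and $\kappa_j\le\kappa_j^\sharp\le\kappa_j+O(1/(kr))$. On any range $q=r\xi_0+O(1)$, the function $\Psi$ has Lipschitz constant $O(1/(kr))$.
\end{lemma}

\begin{proof}
For $q>r$ we have $B(q)=k+O(1)$ and $B'(q)=O(k/r^2)$. The first assertion and the order of $\kappa_j$ follow from the explicit formulas. Since $B(M)\le B(y)$ for $y\le M$, identity \eqref{eq:square} gives $\kappa_j^\sharp\ge\kappa_j$. It also gives the upper bound, through $\Psi(M)\le K(B(M),M)$ with $M=\lceil y_j\rceil$.

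Finally, $K_0'(B(q))=O(r/k^2)$, so the first term of $\Psi$ has derivative $O(1/(kr))$. On the stated range, the numerator of the second term and its derivative are $O(1)$, while the denominator is of order $kr$ and has derivative $O(k)$.
\end{proof}

\begin{proposition}\label{prop:upper}
Some matrix with $\kappa(A)\le\kappa_j^\sharp$ fails for type $j$.
\end{proposition}

\begin{proof}
Let $M\le M_1$ attain \eqref{eq:sharp}, and put $\beta:=B(M)$ and $y:=Y(\beta)$. If $M\le y$, Theorem~\ref{thm:proj} applies. Otherwise $M=M_1=y+O(1)$. Put
\[
Q:=\frac\beta r,\quad p:=\frac\beta y,\quad P:=\frac\beta M,\quad\nu:=\frac1{1+p},\quad\tau:=\frac{p-P}{Q-P},\quad\mu:=1-\frac1{\kappa_j^\sharp}.
\]
Then $0<\tau=O(1/r)$, $Q=p(p+2)$, $p\asymp k/r$, $p\le0.42$, and $\mu=\nu(1+p^2/Q)=2/(p+2)$.

With $g,v$ as in \eqref{eq:gv}, define a symmetric matrix $N$ on three orthogonal invariant subspaces. It acts as $1/2$ on zero-sum vectors supported on $S$, and as $\tau$ on zero-sum vectors supported on $T$. On the span of $g$ and $v$ it is given by
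\[
g^\top Ng=\nu,\qquad g^\top Nv=\nu p,\qquad v^\top Nv=P-\nu p .
\]
The quadratic form of $\Id-N$ at $ag+a'v$ is $\nu p(a-a')^2$. Hence $\Id-N$ is positive semidefinite, with null space spanned by $g+v$. By Lemma~\ref{lem:fail}, a multiple of $(\Id-N)^{1/2}$ will do, provided that all $s\times s$ principal submatrices of $N$ have their eigenvalues in $[0,\mu]$.

Consider $S'\subseteq S$ and $T'\subseteq T$ of sizes $k-i$ and $r+i$. Zero-sum vectors on $S'$ or $T'$ give the eigenvalues $1/2$ and $\tau$, which lie in $[0,\mu]$. For $i<k$, the remaining subspace is spanned by $\sqrt k\,\one_{S'}/(k-i)$ and $\sqrt\beta\,\one_{T'}/(r+i)$, which differ from $g$ and $v$ by zero-sum vectors. Write $t:=i/(k-i)$ and $t':=i/(r+i)$. In this basis, the forms of $N$ and $\mu\Id-N$ are
\[
\begin{pmatrix}\nu+t/2&\nu p\\ \nu p&\nu p^2-\tau Qt'\end{pmatrix},\qquad
\begin{pmatrix}\nu p^2/Q+(\mu-\frac12)t&-\nu p\\ -\nu p&\nu Q-(\mu-\tau)Qt'\end{pmatrix}.
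\]
Each arises from a positive semidefinite matrix of rank one by multiplying its diagonal entries by $1+f_1t$ and $1-f_2t'$. For the first, $f_1=1/(2\nu)$ and $f_2=\tau Q/(\nu p^2)=O(1/k)$. For the second, $f_1=(\mu-\frac12)(1+2/p)/\nu\ge1/\nu$ and $f_2=(\mu-\tau)/\nu\le1/\nu$. In both cases $0\le f_2\le\min(f_1,2)$, and therefore
\[
(1+f_1t)(1-f_2t')\ge\Bigl(1+\frac{f_2i}{k-i}\Bigr)\Bigl(1-\frac{f_2i}{k+i}\Bigr)=1+\frac{f_2(2-f_2)i^2}{k^2-i^2}\ge1 .
\]
Thus both forms are positive semidefinite. For $i=k$ only the lower right entries remain, and they are nonnegative because $t'\le1/2$.
\end{proof}

For the converse, we show that a null vector violating the bound would have a tail so flat that its squared $\ell_1/\ell_2$ ratio must be an integer.

\begin{proposition}\label{prop:lower}
The level $\kappa_j^\sharp$ is safe for $\mathcal C_j$.
\end{proposition}

\begin{proof}
Suppose that $\kappa=\kappa(A)<\kappa_j^\sharp$ and that $0\ne h\in\mathcal C_j$ is a null vector. We keep the notation of the proof of Theorem~\ref{thm:null}, and write $\pi(J):=\sum_{i\in J}\pi_i$.

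\emph{Step 1: near equality in Lemma~\ref{lem:id}.}
Since $y^2/(y-r)\ge4r$, inequality \eqref{eq:chain} gives $\kappa\ge4/Q$. Hence $\alpha^2\ge Q/r\gtrsim k/r^2$. If $L\ne\varnothing$, then $H\ge1+\alpha^2$, and \eqref{eq:chain} gives $\kappa-\kappa_j\ge4r\alpha^2/B(y)\gtrsim1/r$. This contradicts Lemma~\ref{lem:Psi}. So $L=\varnothing$, $g=h_S$, $v=\alpha\pi$ and $r'=r$.

Put $\beta:=\|v\|_1^2=rQ$ and $q:=\|v\|_1^2/\|v\|_2^2=r^2/\|\pi\|_2^2$. For \emph{every} sample for $\pi$, the number $y=r\xi=\beta/p$ lies in $(r,q]$. The cone condition says that $\beta\le B(q)$. Thus
\begin{equation}\label{eq:near}
\max\{K(B(y),y),\Psi(q)\}\le K(B(q),y)\le K(\beta,y)\le\kappa<\kappa_j^\sharp .
\end{equation}
By \eqref{eq:square} and Lemma~\ref{lem:Psi}, $y=r\xi_0+O(1)$. Also $q<M_1$, since $\Psi(q)<\Psi(M_1)$. Hence $q=r\xi_0+O(1)$. Let
\[
\theta:=\operatorname{dist}(q,\mathbb Z).
\]
Then $\theta>0$ by \eqref{eq:near}, and $\kappa_j^\sharp\le\Psi(q)+O(\theta/(kr))$ by Lemma~\ref{lem:Psi}. Both $K(\beta,y)-K(B(q),y)$ and $\kappa-K(\beta,y)$ are therefore $O(\theta/(kr))$.

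The first difference is at least $4r(1/\beta-1/B(q))$, so $\beta=k+O(1)$ and $\alpha^2\asymp k/r^2$. The second gives $1/K(\beta,y)-1/\kappa=O(\theta k/r^3)$. Using \eqref{eq:id}, we conclude that for every sample
\begin{gather}
\xi=\xi_0+O(1/r),\qquad p=\xi_0-2+O(1/r),\qquad\mu=2/\xi_0+O(1/r),\label{eq:par}\\
\E(Z^++Z^-)=O(\alpha^2\theta/r).\label{eq:slack}
\end{gather}

\emph{Step 2: the largest entry of $\pi$.}
Relabel the coordinates so that $\pi_1=\max_i\pi_i$. Then $\pi_1\ge r/q=1/\xi_0+O(1/r)$, and in particular $\pi_1\ge0.41$. Suppose that $\pi_1>1/2$. Move coordinate $1$ from $v$ to $g$, renormalize, and apply Lemma~\ref{lem:id} with $r'=r-1$ and probabilities $\pi_l(r-1)/(r-\pi_1)\le1$. This gives $\kappa\ge K_0(\beta')$, where
\[
\beta'=\frac{\beta(1-\pi_1/r)^2}{(1-1/r)(1+\alpha^2\pi_1^2)}\le B(M_1)\,\frac{1+O(r^{-2})}{1+\alpha^2/4}<B(M_1).
\]
Here we used $\beta\le B(q)=B(M_1)(1+O(r^{-2}))$ and $\alpha^2\asymp k/r^2$. It follows that $\kappa>\Psi(M_1)$, a contradiction. Hence $\pi_1\le1/2$.

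\emph{Step 3: a family of samples.}
Let $T:=\operatorname{supp}\pi$, and let $J\subset T$ satisfy $1\in J$ and $\omega:=\pi(J)\le1$. Take a sample $I_0\subseteq T\setminus J$ for the probabilities $r\pi_l/(r-\omega)\le1$, and delete a uniformly random element to obtain $I_1$. Independently, set $I=I_1\cup\{i\}$ with probability $\pi_i$ for each $i\in J$, and $I=I_0$ with probability $1-\omega$.

The set $I$ has marginals $\pi$. Put $\chi:=(r-1)/(r-\omega)\le1$. Two elements of $J$ never occur together. For $i\in J$ and distinct $l,l'\notin J$, we have
\[
\mathbb P(i,l\in I)=\chi\pi_i\pi_l,\qquad\mathbb P(l,l'\in I)\le\frac{1-2\omega/r}{(1-\omega/r)^2}\,\pi_l\pi_{l'}\le\pi_l\pi_{l'} .
\]
So $I$ is a sample for $\pi$. For $i\in J$, define
\[
a_i:=\frac{(Ng)_i}\alpha,\quad n_i:=N_{ii},\quad w_i:=\sum_{l\notin J}N_{il}\pi_l,\quad z_i^\pm:=\frac{\E[Z^\pm\mid i\in I]}{\alpha^2},
\]
and let $z_i:=z_i^++z_i^-$. From $Nh=h$ and \eqref{eq:slack}, we obtain
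\begin{equation}\label{eq:row}
\pi_i=a_i+w_i+\sum_{l\in J}N_{il}\pi_l,\qquad\sum_{i\in J}\pi_iz_i=O(\theta/r).
\end{equation}
The law of $I_1$ does not depend on the chosen $i\in J$. Hence there are numbers $C^\pm$, independent of $i$, such that
\begin{equation}\label{eq:z}
z_i^-=C^-+n_i+2\chi w_i-2pa_i,\qquad z_i^+=C^+-n_i-2\chi w_i-2\xi a_i .
\end{equation}
The forms $N$ and $\mu\Id-N$ are positive semidefinite on the coordinates $S\cup I$. Apply the Cauchy--Schwarz inequality for each form to $e_i$ and the corresponding test vector, and then Jensen's inequality conditionally on $i\in I$. With $\rho_i:=n_i+\chi w_i-pa_i$, this gives
\begin{equation}\label{eq:cs}
\rho_i^2\le n_iz_i,\qquad(\mu-n_i-\chi w_i-\xi a_i)^2\le z_i .
\end{equation}
We also have $|N_{il}|\le\sqrt{n_in_l}\le1$ for $i,l\in J$.

\emph{Step 4: comparison of two entries.}
First take $J=\{1\}$, so that $z_1=O(1/r)$. By \eqref{eq:cs},
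\[
a_1=\frac{\mu}{\xi+p}+O(r^{-1/2}),\qquad w_1=pa_1-n_1+O(r^{-1/2}).
\]
Now \eqref{eq:row} and \eqref{eq:par} give $\pi_1=1/\xi_0-(1-\pi_1)n_1+O(r^{-1/2})$. By Step 2,
\begin{equation}\label{eq:n1}
n_1=O(r^{-1/2}).
\end{equation}
This bound concerns an entry of $N$, so it does not depend on $J$.

For general $J$ and $i\in J\setminus\{1\}$, put $t_i:=z_1+z_i$. Let $\Delta$ denote the value at $i$ minus the value at $1$. By \eqref{eq:z},
\[
\Delta a=-\frac{\Delta z}{2(\xi+p)},\qquad\Delta n=2\Delta\rho-\Delta z^-,\qquad\chi\Delta w=\Delta z^--\Delta\rho+p\Delta a .
\]
By \eqref{eq:cs}, $|\Delta\rho|\le\sqrt{n_1t_i}+\sqrt{n_it_i}$. The middle identity then implies $n_i=O(n_1+t_i)$. Consequently $\Delta a$, $\Delta n$ and $\Delta w$ are all $O(\sqrt{n_1t_i}+t_i)$. Subtracting the equations for $1$ and $i$ in \eqref{eq:row}, we get
\[
(1-n_1+N_{1i})(\pi_1-\pi_i)=-\Delta a-\Delta w-\pi_i\Delta n+\sum_{l\in J\setminus\{1,i\}}(N_{1l}-N_{il})\pi_l .
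\]
The first factor is at least $1/2$ by \eqref{eq:n1}. Hence
\begin{equation}\label{eq:flat}
0\le\pi_1-\pi_i\le O\bigl(r^{-1/4}\sqrt{t_i}+t_i\bigr)+4\pi(J\setminus\{1,i\}).
\end{equation}

\emph{Step 5: the contradiction.}
Let $D:=\{i\in T:\pi_i<1/50\}$. For $i\in T\setminus D$ with $i\ne1$, take $J=\{1,i\}$. Then $t_i=O(\theta/r)$ by \eqref{eq:row}, and \eqref{eq:flat} yields
\begin{equation}\label{eq:large}
(\pi_1-\pi_i)^2=O(\theta r^{-3/2}).
\end{equation}
Next, take $J=\{1\}\cup D_0$ with $D_0\subseteq D$ and $\pi(D_0)\le1/25$. For $i\in D_0$ we have $\pi_1-\pi_i-4/25>1/5$, so \eqref{eq:flat} forces $t_i\gtrsim1$. Since $z_1=O(1/r)$, it follows that $z_i\gtrsim1$, and \eqref{eq:row} gives $\pi(D_0)=O(\theta/r)$. If $\pi(D)>1/25$, we could choose $D_0$ with $\pi(D_0)\in(1/50,1/25]$, which is impossible. So we may take $D_0=D$, and $\pi(D)=O(\theta/r)$.

Let $M:=|T\setminus D|\asymp r$, and let $\bar\pi$ be the mean of $\pi$ on $T\setminus D$. By \eqref{eq:large},
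\[
\frac{r^2}q=\frac{(r-\pi(D))^2}M+\sum_{i\in T\setminus D}(\pi_i-\bar\pi)^2+\sum_{i\in D}\pi_i^2=\frac{r^2}M+O(\theta r^{-1/2}).
\]
Thus $0<\theta\le|q-M|=O(\theta r^{-1/2})$, which is false for large $k$.
\end{proof}

\begin{theorem}[Exact thresholds]\label{thm:exact}
There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, $s\ge2k$, $\eta\in[0,1]$ and $j\in\{1,2\}$, and let $\kappa_j^\sharp$ be given by \eqref{eq:sharp}. If
\[
\delta_s<\frac{\kappa_j^\sharp-1}{\kappa_j^\sharp+1},
\]
then every solution of type $j$ satisfies \eqref{eq:main} with $\bar\kappa=\kappa_j^\sharp$. If equality is allowed, recovery can fail even for a $k$-sparse signal without noise.
\end{theorem}

\begin{proof}
The first assertion follows from Proposition~\ref{prop:lower} and Theorem~\ref{thm:main}. The second is Proposition~\ref{prop:upper}.
\end{proof}

\begin{remark}
For $\eta=0$ we have $B\equiv k$ and $\kappa_j^\sharp=K_0(k)$, which is the Cai--Zhang condition $\delta_s<\sqrt{1-k/s}$. For $\eta>0$ and $M>r$, we have $B(M)<k$ if $j=1$ and $B(M)>k$ if $j=2$. Hence $\kappa_2^\sharp<K_0(k)<\kappa_1^\sharp$.
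\end{remark}

\section{Conclusion}\label{sec:concl}

We established RIP conditions for stable recovery by global minimizers and by stationary points of the WDSN model. Relative to $\ell_1$ minimization, the term $-\eta\|x\|_2^2$ raises the $\delta_{2k}$ threshold for the former and lowers it for the latter, in each case by an amount of order $\eta/k$.

The thresholds are exact for all $s\ge2k$ when $k\ge k_0$, and for any $k$ when $y_j$ is an integer. We have not computed $k_0$, and for the remaining $k\ge2$ the $\delta_{2k}$ thresholds are determined only to within $1/(45k^2)$. Closing this gap, finding the thresholds for orders $s<2k$, and optimizing the constants in \eqref{eq:main} are left for future work.

\end{document}
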